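# How soon can we get there? The exact active set complexity of composite convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods typically find the sparsity pattern of a solution after finitely many iterations. Sun, Jeong, Nutini and Schmidt (2019) bounded this number in terms of the distance of the iterates to the solution. We determine the best possible number. Let the loss be $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed, and let a solution lie within distance $R$ of the starting point. For an explicit sequence $a_N$, we show that $N$ gradients identify the active set whenever the nondegeneracy margin $\delta$ exceeds $LR/a_N$. Below this threshold no method can guarantee identification with $N$ queries, even if it is randomized and sees derivatives of all orders. Certifying the active set has an exact threshold twice as large. Without strong convexity, the optimal active set complexity is $(1+o(1))LR/\delta$.

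## 1 Introduction

Many learning problems take the form

$$\min_{x\in\mathbb R^n} f(x):=g(x)+h(x),\qquad h(x)=\sum_i h_i(x_i),\tag{1}$$

where $g$ is a smooth convex loss and $h$ is a convex regularizer, such as the $\ell_1$ norm or the indicator of a box. The kinks of $h$ pin down a set $\mathcal Z$ of coordinates of a solution $x^*$. A method that has reached the manifold

$$\mathcal M=\{x: x_i=x_i^*\ \text{for all } i\in\mathcal Z\}$$

is left with a smaller problem. We ask how many evaluations of $g$ it takes to get there.

### 1.1 Related work

Let $\delta$ be the nondegeneracy margin (Section 2.2), and put $K=LR/\delta$ and $q=\mu/L$. For the proximal gradient (PG) method, Liang et al. (2017, Prop. 3.6) bound the number of iterates outside $\mathcal M$ by $O(K^2)$, under structural conditions on $h$. For $\mu>0$, Nutini et al. (2017) prove identification within $O(q^{-1}\log K)$ steps.

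The Wiggle Room Lemma of Sun et al. (2019) treats proximal methods together. For PG and its accelerated form with step $t$, their test is $(1/t+L)\epsilon_x\le\delta$, where $\epsilon_x$ bounds the distance to a unique solution. Their explicit iteration counts use strong convexity. Later bounds use duality gaps (Ndiaye et al., 2020) or metric subregularity (Díaz et al., 2026). All of these are upper bounds.

Exact oracle complexities are known for the objective gap (Drori, 2017) and for the distance to the solution (Drori and Taylor, 2022). The latter is attained by the ITEM method of Taylor and Drori (2023), which Upadhyaya et al. (2026) extended to composite problems. These lower bounds concern $h=0$, where there is nothing to identify.

**Contributions.** Define the ITEM coefficients $a_k,b_k$ and the thresholds $\epsilon_k$ by

$$a_0=0,\qquad b_k=\sqrt{1+qa_k^2},\qquad a_{k+1}=\frac{b_k+\sqrt{1+a_k^2}}{1-q},\qquad \epsilon_k=\frac{LR}{a_k}.\tag{2}$$

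We show that $\epsilon_N$ is exactly the margin that $N$ queries can resolve. The argument has three steps.

1. We remove the distance term from the wiggle room condition, leaving only a subgradient error (Lemma 1).
2. We make this error at most $\epsilon_N$ with $N$ gradients (Theorem 1). Neither strong convexity nor uniqueness of $x^*$ is needed.
3. We prove that no method resolves a smaller margin (Theorem 2).

Theorem 3 states the resulting complexity. To our knowledge, the exact oracle complexity of identification was not previously known.

## 2 Active set manifolds

### 2.1 Problem statement

Fix $0\le\mu<L$ and $R>0$. Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Unmarked norms are Euclidean.

A *problem* is an instance of (1), in any dimension, with $g\in\mathcal F_{\mu,L}$ and each $h_i$ closed, proper and convex. It comes with a starting point $x^{(0)}$ and has a minimizer $x^*$ with $\|x^{(0)}-x^*\|\le R$. Optimality means that

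$$w^*:=-\nabla g(x^*)\in\partial h(x^*).$$

A *method* knows $h,x^{(0)},L,\mu,R$ and may be randomized. It learns about $g$ through adaptive *queries* at arbitrary points. A query returns the value of $g$ and all derivatives that exist at that point. Our upper bounds are deterministic and use only gradients.

### 2.2 Active sets

**Definition 1** (Nutini et al., 2017; Sun et al., 2019). The active set $\mathcal Z$ consists of the indices $i$ for which $\partial h_i(x_i^*)$ has more than one element. The margins are

$$\delta_i=\sup\{d\ge0:[w_i^*-d,w_i^*+d]\subseteq\partial h_i(x_i^*)\},\qquad \delta_{\min}=\min_{i\in\mathcal Z}\delta_i .$$

We measure misidentification by

$$\mathcal E(x)=\Big(\sum_{i:\,x_i\ne x_i^*}\delta_i^2\Big)^{1/2}.$$

If $\mathcal E(x)<\delta_{\min}$, then $x\in\mathcal M$. On a degenerate problem, $x$ is still correct in every coordinate whose margin exceeds $\mathcal E(x)$.

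**Definition 2.** Let $\delta>0$.

- $N_{\rm id}(\delta)$ is the least $N$ such that some method with $N$ queries outputs a point of $\mathcal M$ on every problem with $\delta_{\min}\ge\delta$.
- $N_{\rm cert}(\delta)$ is the least $N$ such that some method with $N$ queries outputs, on every problem, a *$\delta$-certificate*. This is a set $\hat{\mathcal Z}$ with $\{i:\delta_i\ge\delta\}\subseteq\hat{\mathcal Z}\subseteq\mathcal Z$.

In both cases the method must succeed with probability at least $2/3$ on each problem.

Any probability in $(1/2,1]$ gives the same results. Sun et al. also require all later iterates to stay in $\mathcal M$. Our upper bound has this property, and our lower bound does not assume it.

### 2.3 Example

Take $L=1$, $R\ge4\delta$ and $\alpha=4\delta/R$, and minimize

$$g(u,s)=\tfrac14(\alpha u+s)^2+\delta s\quad\text{subject to}\quad s\ge0 .$$

The unique solution is $(0,0)$, with $\mathcal M=\{s=0\}$ and $\delta_{\min}=\delta$. Started at $(-R,0)$ with unit step, PG satisfies

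$$u^{(k)}\le-R(1-\alpha^2/2)^k,\qquad s^{(k+1)}\ge-\alpha u^{(k)}/2-\delta .$$

Hence $s^{(k+1)}>0$ for all $k<\alpha^{-2}=K^2/16$. So PG can need order $K^2$ steps even in the plane. The method of Section 3.2 needs at most $K+1$ gradients on every problem with $\mu=0$.

## 3 Manifold ID methods

### 3.1 Proximal methods

Write $\operatorname{prox}_{th}(z)=\arg\min_x\{th(x)+\frac12\|x-z\|^2\}$. A step $x=\operatorname{prox}_{th}(z)$ also produces the subgradient $w=(z-x)/t\in\partial h(x)$, and this subgradient alone controls identification.

**Lemma 1.** *If $w\in\partial h(x)$ and $x_i\neq x_i^*$, then $|w_i-w_i^*|\ge\delta_i$. Consequently $\mathcal E(x)\le\|w-w^*\|$.*

*Proof.* If $x_i>x_i^*$, monotonicity of $\partial h_i$ gives $w_i\ge\sup\partial h_i(x_i^*)\ge w_i^*+\delta_i$. The case $x_i<x_i^*$ is symmetric. ∎

This separation principle is known (Liang et al., 2017; Ndiaye et al., 2020). To compare it with the Wiggle Room Lemma, note that by monotonicity

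$$\Big|\frac{z_i-x_i^*}{t}+\nabla g(x^*)_i\Big|=|w_i-w_i^*|+\frac{|x_i-x_i^*|}{t}.$$

Sun et al. bound the left side. It suffices to bound the first term on the right. For instance, any objective rate gives an identification rate.

**Lemma 2.** *If $x^+=\operatorname{prox}_{h/L}(x-\nabla g(x)/L)$, then $\mathcal E(x^+)^2\le2L(f(x)-f(x^*))$.*

The proof is in Appendix A. The lemma is a primal analogue of the gap safe rule of Fercoq et al. (2015). With the FISTA rate $2LR^2/(k+1)^2$ of Beck and Teboulle (2009), it gives identification after about $2K$ gradients. This turns out to be twice the optimum.

### 3.2 First-order methods

Set $v^{(0)}=x^{(0)}$, $\theta_k=a_{k-1}^2/((1-q)a_k^2)$ and $t_k=a_k/(Lb_k)$. For $k\ge1$, compute

$$\begin{aligned}
y^{(k)}&=(1-\theta_k)x^{(k-1)}+\theta_kv^{(k-1)},\\
z^{(k)}&=x^{(k-1)}+\mu t_k(y^{(k)}-x^{(k-1)})-t_k\nabla g(y^{(k)}),\\
x^{(k)}&=\operatorname{prox}_{t_kh}(z^{(k)}),\qquad w^{(k)}=(z^{(k)}-x^{(k)})/t_k,\\
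v^{(k)}&=y^{(k)}-\big(\nabla g(y^{(k)})+w^{(k)}\big)/L .
\end{aligned}\tag{3}$$

This is the Prox-ITEM iteration of Upadhyaya et al. (2026), which we also run with $\mu=0$. We change its output. Given $\gamma>0$, average the subgradients and take one more proximal step:

$$\bar w^{(N)}=\frac12w^{(N)}+\frac12\sum_{k=1}^N\frac{a_k^2-a_{k-1}^2}{a_N^2}\,w^{(k)},\qquad
\hat x^{(N)}=\operatorname{prox}_{\gamma t_Nh}\big(x^{(N)}+\gamma t_N\bar w^{(N)}\big).\tag{4}$$

This uses no further gradients. Also let

$$\hat{\mathcal Z}_N=\big\{i:[\bar w_i^{(N)}-\epsilon_N,\ \bar w_i^{(N)}+\epsilon_N]\subseteq\operatorname{int}\partial h_i(c)\text{ for some }c\in\mathbb R\big\}.$$

**Theorem 1.** *For every problem and every $N\ge1$,*

$$\frac{a_N^2}{L^2}\|\bar w^{(N)}-w^*\|^2+b_N^2\|x^{(N)}-x^*\|^2\le R^2.\tag{5}$$

*Moreover:*

*(a) Some $\hat w\in\partial h(\hat x^{(N)})$ satisfies*

$$\mathcal E(\hat x^{(N)})\le\|\hat w-w^*\|\le\sqrt{1+\gamma^{-2}}\;\epsilon_N,$$

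*and $\|\hat x^{(N)}-x^*\|\le\sqrt{1+\gamma^2}\,R/b_N$.*

*(b) $\{i:\delta_i>2\epsilon_N\}\subseteq\hat{\mathcal Z}_N\subseteq\mathcal Z$.*

The proof is in Appendix A. Suppose $\delta_{\min}\ge\delta>\epsilon_N$, and choose $\gamma$ with $\sqrt{1+\gamma^{-2}}\,\epsilon_N<\delta$. Since $\epsilon_k$ decreases, $\hat x^{(k)}\in\mathcal M$ for all $k\ge N$. If $\delta$ and $R$ are unknown, taking $\gamma=\sqrt k$ at iteration $k$ costs at most one extra iteration (Appendix A.1).

**Previous work.** For $\mu>0$, Upadhyaya et al. prove $b_N\|x^{(N)}-x^*\|\le R$. The Lyapunov function in our proof is a minor variant of theirs, and their Lemma 3.5 contains the dissipation term that we use. They do not discuss identification, but $\|w^{(N)}-w^*\|\le\sqrt2\,\epsilon_N$ can be read off their analysis. The new ingredient is the output (4), which removes the factor $\sqrt2$. The set $\hat{\mathcal Z}_N$ is the usual sphere test of safe screening (see Ndiaye et al., 2020), applied to the ball given by (5).

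By comparison, the distance test of Sun et al. with $t=1/L$ resolves only margins of $2LR/b_N$, even when given the optimal distance bound. For $\mu>0$ this exceeds $\epsilon_N$ by a factor tending to $2\sqrt{L/\mu}$. For $\mu=0$ it does not decrease with $N$.

### 3.3 Newton-type and randomized methods

Neither higher derivatives nor randomization improves on Theorem 1.

**Theorem 2.** *Let $N\ge1$ and $\beta>0$. In each case below there are $n$, $h$ and $x^{(0)}$ with the following property. For every method with $N$ queries there is a problem, with $g\in\mathcal F_{\mu,L}\cap C^\infty$ and a unique minimizer, on which the method succeeds with probability at most $\frac12+\beta$.*

*(a) Identification, for $0<\delta<\epsilon_N$. Here $h$ encodes bound constraints, the problem has $\delta_{\min}\ge\delta$, and success means returning a point of $\mathcal M$.*

*(b) Certification, for $0<\delta<2\epsilon_N$. Here $h=\lambda\|\cdot\|_1$ with any prescribed $\lambda>\delta$, and success means returning a $\delta$-certificate.*

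The proof is in Appendix B. It builds two losses that, with high probability, agree near all $N$ queries. Their gradients at the solution differ by almost $2\epsilon_N$ in one hidden coordinate.

Together, Theorems 1 and 2 give the main result.

**Theorem 3 (Exact active set complexity).** *Let $0<\delta<\epsilon_1$, $K=LR/\delta$, and*

$$\bar k(\delta)=\min\{N:a_N>K\}.$$

*If $\delta$ is not one of the numbers $\epsilon_N$, then*

$$N_{\rm id}(\delta)=N_{\rm cert}(2\delta)=\bar k(\delta).$$

*At the exceptional values, both complexities lie in $\{\bar k(\delta)-1,\bar k(\delta)\}$. Furthermore,*

$$T(K)-1-\tfrac12\ln(T(K)+1)<\bar k(\delta)\le T(K)+1,\qquad
T(K)=\begin{cases}K,&\mu=0,\\[1mm] \dfrac{\operatorname{arsinh}(\sqrt q\,K)}{-\ln(1-\sqrt q)},&\mu>0.\end{cases}\tag{6}$$

*Proof.* With $N=\bar k(\delta)$ we have $N\ge2$ and $\epsilon_N<\delta\le\epsilon_{N-1}$. By Theorem 1, $N$ queries suffice for both tasks. If $\delta<\epsilon_{N-1}$, Theorem 2 shows that $N-1$ queries do not. If $\delta=\epsilon_{N-1}$, then $N\ge3$, and Theorem 2 rules out $N-2$ queries. The estimate (6) is proved in Appendix A.1. ∎

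**Previous work.** Our chain of hidden directions is in the spirit of Drori (2017) and Drori and Taylor (2022). Smoothing a maximum of affine functions follows Guzmán and Nemirovski (2015). Random frames, and a radial term that neutralizes distant queries, are standard against randomized methods (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020). The new step is to end the chain with a tilt in a hidden nonsmooth coordinate, and to balance the chain so that the tilt can be arbitrarily close to $\epsilon_N$.

Theorem 2 does not conflict with the $\log\log(1/\delta)$ bound of Sun et al. for the proximal Newton method. That bound is local and depends on a Lipschitz constant for the Hessian.

## 4 Applications

### 4.1 Sparse regularization

Let $h=\lambda\|\cdot\|_1$. Here $0\in\mathcal M$ always, so the meaningful task is to find both the zeros and the nonzeros of $x^*$. This needs no lower bound on the size of the nonzero entries.

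**Proposition 1.** *If $\delta_{\min}>2\epsilon_N$, then*

$$\operatorname{supp}(x^*)=\{i:|\bar w_i^{(N)}|\ge\lambda-\epsilon_N\}.$$

*Conversely, let $0<\delta<\min\{\lambda,\epsilon_N\}$ and $\beta>0$. For every method with $N$ queries there is a problem with $\delta_{\min}\ge\delta$ on which it returns $\operatorname{supp}(x^*)$ with probability at most $2\beta$.*

The first statement is Theorem 1(b). The second is proved in Appendix B.2.

The bound on $\|\hat w-w^*\|$ in Theorem 1(a) does not use separability. For example, let $h$ be $\lambda$ times the nuclear norm. Every subgradient at a matrix $X$ has at least $\operatorname{rank}X$ singular values equal to $\lambda$. By Weyl's inequality, $\operatorname{rank}\hat x^{(N)}\le r$ as soon as the $(r+1)$st singular value of $\nabla g(x^*)$ is below $\lambda-\sqrt{1+\gamma^{-2}}\,\epsilon_N$.

### 4.2 Constrained optimization

The dual support vector machine without bias minimizes $\frac12x^TQx-\mathbf 1^Tx$ over $[0,\lambda]^n$, where $Q$ is the signed kernel matrix. Starting at the center of the box, we can take $R=\lambda\sqrt n/2$, $L=\|Q\|$ and $\mu=0$. Since $a_N\ge N+1$, Theorem 1(b) certifies every sample with

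$$|1-(Qx^*)_i|>\frac{\lambda\sqrt n\,\|Q\|}{N+1}$$

after $N$ products with $Q$. The kernel may be singular, and other samples may be degenerate.

## 5 Conclusions

The worst-case cost of identification is the cost of estimating $\nabla g(x^*)$ to within the margin. With $N$ queries, the threshold is $LR/a_N$ for reaching the manifold and $2LR/a_N$ for certifying it.

These statements are worst cases over the dimension and over $h$. In particular, the box in Theorem 2(a) is narrow. The lower bounds do not cover oracles for $\operatorname{prox}_g$ or for individual summands of $g$. For full $\ell_1$ support recovery under the promise $\delta_{\min}\ge\delta$, Proposition 1 leaves a factor of two in the margin.

## A Upper bounds

Throughout the appendices, $\ell=1-q$. We use the following standard inequality (Nesterov, 2004, Thm. 2.1.5). If $\phi$ is convex with $M$-Lipschitz gradient, then

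$$2M\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big)\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{7}$$

We also write $\tilde h(x)=h(x)-h(x^*)-\langle w^*,x-x^*\rangle$. This function is convex and nonnegative, and it vanishes at $x^*$.

### A.1 The coefficients

For $k\ge1$ put $\tau_k=b_k/a_k$. Then

$$\ell a_k^2=a_{k-1}^2+2a_kb_{k-1},\qquad b_k=b_{k-1}+qa_k,\tag{8}$$

$$a_k^2(\tau_k-q)(1-\tau_k)=1+a_{k-1}^2\tau_k.\tag{9}$$

The first identity follows by squaring $\ell a_k-b_{k-1}=\sqrt{1+a_{k-1}^2}$. It implies $(b_{k-1}+qa_k)^2=1+qa_k^2$, which is the second. Together they give $a_{k-1}^2=(1+q)a_k^2-2a_kb_k$. Hence both sides of (9) equal $(1+q)a_kb_k-2b_k^2+1$.

By (2) and (8), $a_k=b_k+\sqrt{1+a_{k-1}^2}$. Induction gives $a_k\ge k+1$ and $a_k/b_k\le2k$ for $k\ge1$. Therefore $a_k\ge a_{k-1}+b_{k-1}\ge(1+\frac1{2k})a_{k-1}$. It follows that $\sqrt{1+1/k}\,\epsilon_k\le\epsilon_{k-1}$ for $k\ge2$, which justifies the choice $\gamma=\sqrt k$.

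*Proof of (6).* Let $\chi_k=\sqrt{1+a_{k-1}^2}-a_{k-1}$. Then $\chi_1=1$, and $0\le\chi_k\le1/(2k)$ for $k\ge2$. We claim that

$$1\le T(a_k)-T(a_{k-1})\le1+\chi_k .$$

For $q=0$ the increment equals $1+\chi_k$. For $q>0$, let $r_k=b_k+\sqrt q\,a_k=\exp(\operatorname{arsinh}(\sqrt q\,a_k))$. By (2) and (8),

$$(1-\sqrt q)\,r_k=r_{k-1}+\sqrt q\,\chi_k .$$

The claim follows by taking logarithms, since $r_{k-1}\ge1$ and $\sqrt q\le-\ln(1-\sqrt q)$.

Summing gives $k\le T(a_k)\le k+1+\frac12\ln k$. For $N=\bar k(\delta)$ we have $a_{N-1}\le K<a_N$. Thus $N-1\le T(K)<N+1+\frac12\ln N$, which implies (6). ∎

### A.2 Proof of Lemma 2

Put $G=\nabla g(x)+w^*$ and $W=L(x-x^+)-G$. Then $W\in\partial\tilde h(x^+)$, so

$$\tilde h(x)\ge\langle W,x-x^+\rangle=\langle W,G+W\rangle/L .$$

By (7), $g(x)-g(x^*)+\langle w^*,x-x^*\rangle\ge\|G\|^2/(2L)$. Adding the two bounds gives

$$2L(f(x)-f(x^*))\ge\|G+W\|^2+\|W\|^2 .$$

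Finally, $\mathcal E(x^+)\le\|W\|$ by Lemma 1. ∎

### A.3 Proof of Theorem 1

After scaling and translating, we may assume $L=1$ and $x^*=0$. The function

$$\phi(y)=g(y)-g(0)+\langle w^*,y\rangle-\tfrac q2\|y\|^2$$

is convex with $\ell$-Lipschitz gradient. It satisfies $\phi(0)=0$ and $\nabla\phi(0)=0$. Put

$$G_k=\nabla\phi(y^{(k)}),\quad W_k=w^{(k)}-w^*,\quad P_k=G_k+W_k,\quad \pi_k=\langle W_k,x^{(k)}\rangle,\quad A_k=a_k^2 .$$

Since $W_k\in\partial\tilde h(x^{(k)})$, we have $\pi_k\ge\tilde h(x^{(k)})\ge0$. Define $V_0=2\|x^{(0)}\|^2$ and

$$V_k=A_k\big(2\ell\phi(y^{(k)})-\|G_k\|^2+\|W_k\|^2+2q\pi_k\big)+2b_k^2\|x^{(k)}\|^2 .$$

**One step.** We show that

$$V_{k-1}-V_k\ge(A_k-A_{k-1})\|W_k\|^2.\tag{10}$$

Drop the index $k$, and mark the index $k-1$ by a prime. When $k=1$, all terms with a factor $A'$ are absent. By (8), the iteration (3) reads

$$bx=b'x'-aP,\qquad \ell Ay=A'(\ell y'-P')+2ab'x'.\tag{11}$$

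Apply (7) to the pair $(y',y)$ with weight $A'$, and to the pair $(0,y)$ with weight $A-A'$. Using (11),

$$\begin{aligned}
2\ell\big(A'\phi(y')-A\phi(y)\big)&\ge2\langle G,\ell A'y'-\ell Ay\rangle+A'\|G-G'\|^2+(A-A')\|G\|^2\\
&=2A'\langle G,W'\rangle-4ab'\langle G,x'\rangle+A\|G\|^2+A'\|G'\|^2 .
\end{aligned}$$

Also by (11),

$$2b'^2\|x'\|^2-2b^2\|x\|^2=4ab'\langle P,x'\rangle-2A\|P\|^2 .$$

Let $D=V'-V-2q(A'\pi'-A\pi)$. Combining the last two displays and then substituting $G=P-W$ gives

$$\begin{aligned}
D&\ge2A'\langle G,W'\rangle+4ab'\langle W,x'\rangle+2A\|G\|^2-2A\|P\|^2+A'\|W'\|^2-A\|W\|^2\\
&=(A-A')\|W\|^2+A'\|W-W'\|^2+2A'\langle P,W'\rangle+4ab\,\pi .
\end{aligned}\tag{12}$$

For $k\ge2$, the subgradient inequality at $x'$ gives

$$\langle W',x\rangle\le\pi'+\tilde h(x)-\tilde h(x')\le\pi'+\pi .$$

Hence $a\langle P,W'\rangle=b'\pi'-b\langle W',x\rangle\ge-qa\pi'-b\pi$. Since $A'\le a^2$ and $b\ge qa$, we obtain, for all $k\ge1$,

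$$2A'\langle P,W'\rangle+4ab\,\pi\ge-2qA'\pi'+2ab\,\pi\ge-2q(A'\pi'-A\pi).$$

Inserting this in (12) proves (10).

**Averaging.** By (7), $2\ell\phi(y^{(N)})\ge\|G_N\|^2$. Summing (10) therefore gives

$$A_N\|W_N\|^2+\sum_{k=1}^N(A_k-A_{k-1})\|W_k\|^2+2b_N^2\|x^{(N)}\|^2\le2R^2 .$$

The weights on the $W_k$ sum to $2A_N$, and the corresponding weighted mean is $\bar w^{(N)}-w^*$. Convexity of $\|\cdot\|^2$ yields (5).

**Part (a).** Let $t=\gamma a_N/b_N$ and $\hat w=\bar w^{(N)}+(x^{(N)}-\hat x^{(N)})/t$. Then $\hat w\in\partial h(\hat x^{(N)})$, and

$$r:=x^{(N)}+t(\bar w^{(N)}-w^*)=\hat x^{(N)}+t(\hat w-w^*).$$

By (5) and Cauchy–Schwarz, $b_N\|r\|\le\sqrt{1+\gamma^2}\,R$. Monotonicity of $\partial h$ gives $\langle\hat x^{(N)},\hat w-w^*\rangle\ge0$. So both $\|\hat x^{(N)}\|$ and $t\|\hat w-w^*\|$ are at most $\|r\|$. Together with Lemma 1, this proves (a).

**Part (b).** By (5), the interval in the definition of $\hat{\mathcal Z}_N$ contains $w_i^*$. If $i\in\hat{\mathcal Z}_N$, then $w_i^*$ lies in both $\partial h_i(x_i^*)$ and $\operatorname{int}\partial h_i(c)$. Monotonicity forces $x_i^*=c$, so $i\in\mathcal Z$. If $\delta_i>2\epsilon_N$, the interval lies in $(w_i^*-\delta_i,w_i^*+\delta_i)$, so $i\in\hat{\mathcal Z}_N$. ∎

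## B Lower bounds

Scale so that $L=1$. We may assume $q>0$. Indeed, $\epsilon_N$ is continuous in $q$, the hypotheses on $\delta$ are strict inequalities, and increasing $\mu$ shrinks $\mathcal F_{\mu,L}$. All minimizers below are then unique.

### B.1 Hiding a gradient

**Lemma 3.** *Let $0<\rho<\epsilon_N$ and $\beta>0$. There are $\eta>0$, an integer $m\ge1/\beta$, and a random tuple $(g_+,g_-,\bar u,i)$ as follows. The functions $g_\pm$ belong to $\mathcal F_{q,1}\cap C^\infty(\mathbb R^m\times\mathbb R^m)$, the index $i$ is uniform on $\{1,\dots,m\}$, and:*

*(i) $\|\bar u\|^2+\eta^2\le R^2$, and for $\sigma=\pm1$ and $\|s\|\le\eta$,*

$$\nabla g_\sigma(\bar u,s)=(0,\ qs+\sigma\rho e_i).$$

*(ii) For every method with $N$ queries there is a random variable $Y$, independent of $i$, such that with probability at least $1-\beta$ the method outputs $Y$ on both $g_+$ and $g_-$. The two runs use the same random seed.*

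The lemma remains true, with the same tuple, if $\eta$ is decreased.

*Proof.* **Step 1: weights.** By (8), $\tau_k-q=b_{k-1}/a_k>0$. By (9), $\kappa_k:=(\tau_k-q)(1-\tau_k)$ is positive. Hence $q<\tau_k<1$. Fix $\rho_1\in(\rho,\epsilon_N)$, and define $d_N,\dots,d_1>0$ by

$$\kappa_Nd_N^2=\rho_1^2,\qquad \kappa_kd_k^2=\tau_{k+1}d_{k+1}^2\quad(k<N).$$

Induction with (9) gives $\sum_{j\le k}d_j^2=(1+a_{k-1}^2\tau_k)d_k^2=a_k^2\kappa_kd_k^2$. In particular,

$$\sum_{j=1}^Nd_j^2=a_N^2\rho_1^2<R^2.\tag{13}$$

Next, for $1\le k\le N$,

$$S_k:=(\tau_k-q)d_k^2-q\sum_{j=k+1}^Nd_j^2-\sum_{j=k}^N(\tau_j-q)\tau_jd_j^2=\rho_1^2.\tag{14}$$

This holds because $S_N=\kappa_Nd_N^2$ and $S_k-S_{k+1}=\kappa_kd_k^2-\tau_{k+1}d_{k+1}^2=0$.

Define the constants

$$\nu=\frac{\rho_1^2-\rho^2}{\ell(N+1)},\qquad c_k=\sum_{j=k}^N\Big(\nu+\frac{(\tau_j-q)\tau_jd_j^2}{\ell}\Big),\qquad c_{N+1}=0,\qquad \Gamma=\rho+\sum_{j=1}^Nd_j,$$

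$$C=\frac{3\Gamma^2}{\ell}+\nu,\qquad B=\frac{C+c_1}{\Gamma}+\frac{2\Gamma}{\ell},\qquad \omega=\frac{\nu}{3\Gamma}.$$

None of them depends on $m$.

**Step 2: the functions.** Let $m>N$. Draw a uniformly random orthonormal family $U_1,\dots,U_N\in\mathbb R^m$ and, independently, the index $i$. For $x=(u,s)$, set $\xi_j(x)=\langle U_j,u\rangle$ for $j\le N$, and $\xi_{N+1}(x)=s_i$. These are coordinates along $N+1$ orthonormal vectors. Define

$$\begin{aligned}
\psi_0(x)&=2\Gamma\|x\|-C,\\
\psi_k(x)&=c_k-q\sum_{j<k}d_j\xi_j(x)-\tau_kd_k\xi_k(x)\qquad(1\le k\le N),\\
\psi_{N+1}(x)&=-q\sum_{j\le N}d_j\xi_j(x)+\sigma\rho\,\xi_{N+1}(x).
\end{aligned}$$

For $k\ge1$, the slope $p_k=\nabla\psi_k$ has norm at most $\Gamma$. For $1\le k\le N+1$, let

$$M_k=\max_{0\le j\le k}\psi_j,\qquad F_k(x)=\frac q2\|x\|^2+\min_v\Big\{M_k(v)+\frac\ell2\|x-v\|^2\Big\}.$$

The minimum is a Moreau envelope, so $F_k\in\mathcal F_{q,1}$. The minimizing $v$ is characterized by $\ell(x-v)\in\partial M_k(v)$, and $\nabla F_k(x)=qx+\ell(x-v)$. For $k\le N$, the only random data in $F_k$ are $U_1,\dots,U_k$, and $F_k$ does not depend on $\sigma$.

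**Step 3: near the solution.** Put $\bar u=\sum_jd_jU_j$ and $\bar x=(\bar u,0)$. Let

$$\bar v=\bar x-p_{N+1}/\ell=(\bar u,-\sigma\rho e_i)/\ell .$$

By (14), for $1\le k\le N$,

$$\psi_{N+1}(\bar v)-\psi_k(\bar v)=\frac{S_k-\rho^2}{\ell}-(N+1-k)\nu=k\nu\ge\nu .$$

Since $\|\bar v\|\le\Gamma/\ell$, we also have $\psi_{N+1}(\bar v)-\psi_0(\bar v)\ge C-3\Gamma^2/\ell=\nu$.

All these differences are $3\Gamma$-Lipschitz, so $M_{N+1}=\psi_{N+1}$ within distance $\omega$ of $\bar v$. For $\|x-\bar x\|\le\omega$, the minimizing $v$ is therefore $x-p_{N+1}/\ell$, and

$$\nabla F_{N+1}(u,s)=\big(q(u-\bar u),\ qs+\sigma\rho e_i\big).\tag{15}$$

**Step 4: near the queries.** We claim that for $k\le N$ and either sign $\sigma$,

$$F_{N+1}(x)=F_k(x)\quad\text{if}\quad\|x\|\ge B\quad\text{or}\quad\max_{k\le j\le N+1}|\xi_j(x)|\le\omega.\tag{16}$$

Let $v$ attain the minimum in $F_k(x)$. Since $M_{N+1}\ge M_k$ everywhere, it suffices to show that $M_{N+1}(v)=M_k(v)$.

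Suppose first that $\|x\|\ge B$. The function $M_k$ is $2\Gamma$-Lipschitz, so $\|x-v\|\le2\Gamma/\ell$, and hence $\Gamma\|v\|\ge C+c_1$. Then $\psi_0(v)\ge\Gamma\|v\|+c_1\ge\psi_j(v)$ for all $j\ge1$, as required.

Now suppose the second condition holds. Optimality of $v$ gives convex weights $\alpha_0,\dots,\alpha_k$ with

$$\ell(x-v)\in2\Gamma\alpha_0\,\partial\|\cdot\|(v)+\sum_{j=1}^k\alpha_jp_j .$$

If $v\ne0$, the radial term is a nonnegative multiple of $v$. Therefore

$$v=\zeta\Big(x-\frac1\ell\sum_{j=1}^k\alpha_jp_j\Big)\quad\text{for some }\zeta\in[0,1],$$

where we take $\zeta=0$ if $v=0$. Among $p_1,\dots,p_k$, only $p_k$ has a nonzero $\xi_k$ coordinate, and none has a nonzero $\xi_r$ coordinate with $r>k$. Thus

$$\xi_k(v)\le\omega+\tau_kd_k/\ell,\qquad|\xi_r(v)|\le\omega\quad(r>k).$$

Fix $j>k$. The affine function $\psi_j-\psi_k$ does not involve $\xi_1,\dots,\xi_{k-1}$. Its $\xi_k$ coefficient is $(\tau_k-q)d_k>0$, and the absolute values of all its linear coefficients sum to at most $\Gamma$. Hence

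$$\psi_j(v)-\psi_k(v)\le c_{k+1}-c_k+\frac{(\tau_k-q)\tau_kd_k^2}{\ell}+\Gamma\omega=-\frac{2\nu}{3}<0 .$$

This proves (16).

**Step 5: smoothing.** Let $\tilde F_k$ be the convolution of $F_k$ with a fixed smooth, even probability density supported in the ball of radius $\omega/3$. Set $g_\sigma=\tilde F_{N+1}$. The convolution preserves $\mathcal F_{q,1}$ and leaves affine gradients unchanged. So (13) and (15) give (i) for all small $\eta$.

Call a point $y$ *$k$-good* if $\|y\|\ge B+\omega$ or $\max_{j\ge k}|\xi_j(y)|\le\omega/3$. By (16), the functions $g_+$, $g_-$ and $\tilde F_k$ coincide in a neighborhood of any $k$-good point.

**Step 6: the method's view.** Consider an auxiliary run of the method in which the $k$th query $y^{(k)}$ is answered using $\tilde F_k$. Its output $Y$ is a function of the seed and $U_1,\dots,U_N$, so it is independent of $i$.

Condition on the seed and on $U_1,\dots,U_{k-1}$. This fixes $y^{(k)}$. Each $U_j$ with $k\le j\le N$ is then uniform on the unit sphere of a subspace of dimension $m-k+1$, and $i$ is still uniform. So for $k\le j\le N+1$, the conditional second moment of $\xi_j(y^{(k)})$ is at most $\|y^{(k)}\|^2/(m-N)$. Markov's inequality and a union bound give

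$$\Pr\big(\text{some }y^{(k)}\text{ is not }k\text{-good}\big)\le\frac{9N(N+1)(B+\omega)^2}{\omega^2(m-N)}.$$

Choose $m\ge1/\beta$ so large that this is at most $\beta$. If every $y^{(k)}$ is $k$-good, induction on $k$ shows that the runs on $g_+$ and $g_-$ both coincide with the auxiliary run. This proves (ii). ∎

### B.2 Proofs of Theorem 2 and Proposition 1

**Theorem 2(a).** Apply Lemma 3 with $\delta<\rho<\epsilon_N$, and decrease $\eta$ so that $q\eta\le\rho-\delta$. Take $g=g_\sigma$ and $x^{(0)}=0$, and let $h$ be the indicator of $\mathbb R^m\times[-\eta,\eta]^m$.

At $x^*=(\bar u,-\sigma\eta e_i)$ the gradient of $g$ is $(0,\sigma(\rho-q\eta)e_i)$. So $x^*$ is the minimizer, and $\|x^*\|\le R$. The only active coordinate is $s_i$, and its margin is $\rho-q\eta\ge\delta$.

The manifolds for the two signs are disjoint. By Lemma 3(ii), the two success probabilities, averaged over the random tuple, sum to at most $1+\beta$. Hence for some realization and some sign, the success probability is at most $(1+\beta)/2$. ∎

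**Theorem 2(b).** Choose $\rho$ with $\delta<2\rho<\min\{\lambda,2\epsilon_N\}$, and decrease $\eta$ so that $q\eta\le\min\{\rho,2\rho-\delta\}$. Take $x^{(0)}=(2R\mathbf 1,0)$ and

$$g(x)=g_\sigma(x-x^{(0)})-\lambda\mathbf 1^Tu-(\lambda-\rho+q\eta)\mathbf 1^Ts .$$

The translation and the linear term are deterministic, so Lemma 3(ii) still applies. The vector $u^*=2R\mathbf 1+\bar u$ has positive entries. For $\|s\|\le\eta$,

$$-\nabla g(u^*,s)=\big(\lambda\mathbf 1,\ (\lambda-\rho+q\eta)\mathbf 1-qs-\sigma\rho e_i\big).$$

If $\sigma=+1$, the minimizer is $(u^*,0)$, and $s_i$ has margin $2\rho-q\eta\ge\delta$. If $\sigma=-1$, the minimizer is $(u^*,\eta e_i)$, and $s_i$ is not active. Both minimizers lie within distance $R$ of $x^{(0)}$. No set is a $\delta$-certificate for both problems, and we conclude as in (a). ∎

**Proposition 1, second statement.** Choose $\delta<\rho<\min\{\lambda,\epsilon_N\}$, and decrease $\eta$ so that $q\eta\le\rho-\delta$. Put $\eta'=\eta/\sqrt m$. With $x^{(0)}$ and $u^*$ as in (b), take

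$$g(x)=g_+(x-x^{(0)})-\lambda\mathbf 1^Tu-(\lambda+q\eta')\mathbf 1^Ts .$$

By Lemma 3(i), the minimizer is $(u^*,\eta'(\mathbf 1-e_i))$, which lies within distance $R$ of $x^{(0)}$. Its only zero entry is $s_i$, with margin $\rho-q\eta'\ge\delta$. The support therefore determines $i$.

Since $Y$ is independent of $i$, the average success probability is at most $1/m+\beta\le2\beta$. The same bound then holds for some realization. ∎
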